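# Train Short, Test Long: A Sharp Scaling Law for Unbiased Partial Credit

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models can be trained on rollouts that are too short to finish the task, rewarded for partial progress, and then run with a much larger token budget. We determine when a reward on such rollouts can select the policy that is best at the larger budget, and at what cost. We work in the reasoning-point model, with an arbitrary number of points of unknown and differing difficulty. With $N$ training episodes of length $B$ and test budget $T\gg B$, the smallest worst-case loss $\varepsilon$ in success rate satisfies

$$\log(1/\varepsilon)=\Theta\Big(\frac BT\min\{B,\log N\}\Big)$$

once the right side exceeds a constant. Approximately unbiased training therefore becomes possible at $B\asymp\sqrt T$, and its cost is exponential in $T/B$. An explicit reward attains this law, whereas every reward that is monotone in progress can be almost maximally biased. The same construction learns a near-optimal policy from a base policy that almost never succeeds, with no exponential dependence on the horizon.

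## 1 Introduction

Reinforcement learning (RL) for language models usually rewards the final answer. On long tasks, training rollouts may end well before any answer appears. Fu et al. [1] address this with *progressive point matching* (PPM), which extracts reasoning points from a reference solution and pays the policy for each one it reaches. They report gains at test budgets larger than the training budget.

Their proof that PPM has the right optimal policies assumes that some policy finishes the task almost surely within the episode. It does not cover episodes that are too short to finish, which is where their most striking gains occur. They ask for scaling laws for partial credit when the objective is success at a much larger budget.

What can a short rollout reveal about a long one? There are three obstacles. A rare fatal error may decide the long rollout and never appear in the short one. One hard point may take longer than the whole training budget. And success may depend on fluctuations of order $\sqrt T$ in the total time, which are much smaller than the sampling error of a short rollout. A task can mix all three across many points, in proportions that vary with the prompt.

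We show that one reward handles every such mixture, and that it is optimal up to constants in the exponent (Theorem 5.1). The idea is to run a *miniature* of the test. Keep each reasoning point and each unit of spare budget with probability $t$, and let $F(t)$ be the probability of finishing what remains. Short episodes measure $F(t)$ for $t\lesssim B/T$, and the test-time success rate is $F(1)$. Our main technical result bounds $F$ at complex $t$, independently of the horizon, the number of points and the policy (Theorem 4.2). This bound makes extrapolation to $t=1$ stable.

The method also applies to exploration, because rejection sampling turns a rollout of a base policy into a miniature for another policy (Theorem 5.2). It extends to policies with reversible hidden dynamics as well (Theorem 5.3).

## 2 Related Work

**Partial credit and length extrapolation.** Fu et al. [1] analyze the signal-to-noise ratio of PPM when all points have the same success probability. Setlur et al. [2] and Wu et al. [3] give practical methods for reasoning beyond the training length. Qu et al. [4] start rollouts from prefixes of a reference solution. Ren and Xie [5] prove an exponential lower bound for offline learning from all-or-nothing outcomes.

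**Extrapolating pass@$k$.** With one reasoning point and no early answers, our problem is that of predicting pass@$k$ from fewer attempts [6, 7]. For that case, [8] gives the minimax consistency condition and a polynomial estimator that matches risk bounds in exponential order. Majority voting and other threshold metrics are studied in [9]. These works concern repeated attempts at a single problem. Here each prompt has up to $T$ different subproblems competing for one budget. Our lower bound is a reduction to the one-point problem, followed by standard moment matching [14]. The main new result is the matching upper bound for any number of points.

**Polynomial and analytic methods.** The square-root threshold for a conjunction is due to Linial and Nisan [10]. Estimating the probability of a conjunction from a random subset of its bits is lossy population recovery [11, 12]. That problem corresponds to our model without retries or early answers, and we take the use of analytic continuation from that literature. Logarithmic extrapolation ranges also occur for unseen species [13]. Extrapolating from small resampled experiments goes back to Bickel and Yahav [15]. Carne [16] expands powers of a reversible transition matrix in Chebyshev polynomials, which gives approximations of degree about $\sqrt T$. Theorem 5.3 concerns instead the distribution of a sum along the path.

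## 3 Preliminaries

**Reasoning process.** Number the points of a reasoning graph $1,\dots,n$ in topological order. As in the analysis of [1], the policy attempts them in this order. Each generated segment has one of four outcomes:

- it *stalls* at the current point;
- it *advances* past that point;
- it gives the *correct answer*, which is a shortcut to the goal;
- it gives a *wrong answer*, which ends the trajectory.

Advancing past point $n$ also reaches the goal. The outcome distribution at point $v$ is its *profile*, and may depend arbitrarily on the prompt, the policy and $v$. Given the prompt, each segment is a fresh draw from the current profile. This is the Markov property of reasoning states. Budgets are counted in segments.

Let $\phi_\tau$ be the PPM measure after $\tau$ segments. It is the number of points passed, or $n$ once the goal is reached. Put $\phi_{-1}=-1$. For $n\le T$, the test-time success rate, averaged over prompts, is

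$$J_T(\pi)=\mathbb P_\pi(\phi_T=n).$$

**Training episodes.** An episode draws a fresh prompt and generates at most $B$ segments. Rewards and learners see only the outcomes of these segments. We treat two settings.

- *Truncated episodes.* The policy runs from the start and is cut off at $B$. Here we assume that the profiles of a random prompt are exchangeable. This holds, for example, when subproblems are drawn independently given a latent difficulty.
- *Anchored episodes.* The learner may start each segment at any point, by placing the reference solution up to that point in context. The profiles are unrestricted. Several rollouts on one prompt count as one episode of their total length.

**Objective.** A reward $R$ is *$\varepsilon$-unbiased* if $|\mathbb E_\pi R-J_T(\pi)|\le\varepsilon$ for every policy. Its maximizer in any policy class is then $2\varepsilon$-optimal at budget $T$.

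For lower bounds we use an easier task. A learner is given two policies and adaptively chooses one to run in each episode. It must return a policy within $\varepsilon$ of the better one, with probability at least $2/3$. Let $N^*(\varepsilon)$ be the least number of episodes that suffices for every pair.

Throughout, $0<\varepsilon\le1/4$ and $L=\log(1/\varepsilon)$. The letters $c,C$ denote positive absolute constants.

## 4 Unbiased Partial Credit via Miniature Tasks

We want a reward with two properties:

1. It is computed from at most $B$ segments and has a small range.
2. It is $\varepsilon$-unbiased at budget $T$, whether or not any policy can finish within $B$ segments.

**Monotone rewards are biased.** PPM, its discounted versions and its sum with the outcome reward all weakly increase with progress. This is already enough to violate the second property.

**Proposition 4.1.** *Let $B<n$ and $0<\eta<1$. Let $R$ be a coordinatewise nondecreasing function of $(\phi_1,\dots,\phi_B)$. There are policies $\pi,\pi'$ with exchangeable profiles such that*

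$$\mathbb E_{\pi'}R\ge\mathbb E_\pi R,\qquad J_T(\pi)=1-\eta,\qquad J_T(\pi')\le e^{-\eta n/B}.$$

*Proof.* Call a point blocked if it always stalls, and let all other points always advance. Under $\pi$, every point is blocked with probability $\eta$, and otherwise none is. Under $\pi'$, points are blocked independently with probability $\eta/B$. The success rates follow. Policy $\pi$ produces $(1,\dots,B)$ with probability $1-\eta$ and the zero sequence otherwise. Policy $\pi'$ produces $(1,\dots,B)$ with probability at least $1-\eta$. ∎

**Miniatures.** Form $U\subseteq\{1,\dots,T+1\}$ by including each element independently with probability $t$. The *$t$-miniature* asks the policy to attempt the points of $U\cap[n]$ in order, with budget $|U|-1$. The policy wins if it passes them all, or answers correctly, within that budget. It loses if $U$ is empty.

Let $F(t)$ be the winning probability. This is a polynomial in $t$, and $F(1)=J_T(\pi)$. An anchored episode runs the miniature directly. With exchangeable profiles, we may replace the selected points by the first $|U\cap[n]|$ points, so

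$$F(t)=\mathbb P\big(\phi_{|U|-1}\ge|U\cap[n]|\big).\tag{1}$$

For complex $t$, the immediate bound is $|F(t)|\le(|t|+|1-t|)^{T+1}$. The following bound does not depend on $T$.

**Theorem 4.2.** *There is an absolute constant $M\ge1$ such that, for all $n\le T$ and all profiles,*

$$|F(1/u)|\le M|u|^6\qquad\text{whenever }\operatorname{Re}u=3/4.$$

The proof is in Appendix A.

**The reward.** For $k\ge2$, an integer $K\ge1$ and $j=1,\dots,K$, define

$$u_j=k\Big(1+\frac jK\Big),\qquad \Psi(u)=\prod_{i=1}^K\frac{u-u_i}{u+u_i-3/2},\qquad c_j=\frac{-\Psi(1)}{u_j^7(u_j-1)\Psi'(u_j)}.\tag{2}$$

Put $t_j=1/u_j$ and $W=\sum_j|c_j|$.

> **Algorithm 1: Miniature reward**
>
> Set $k=6(T+1)/B$ and $K=\lceil4k\log(4M/\varepsilon)\rceil$. In each episode:
>
> 1. Draw $j$ with probability $|c_j|/W$, and draw $U$ at rate $t_j$.
> 2. If $|U|>B$, return $0$.
> 3. Run the miniature. For a truncated episode, use the event in (1).
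> 4. Return $W\operatorname{sign}(c_j)$ for a win and $0$ for a loss.

For truncated episodes, this reward needs only the PPM measure. The signs of the $c_j$ alternate, so the reward sometimes penalizes progress. Proposition 4.1 shows that this is necessary when $n\gg B$.

## 5 Scaling Laws for Partial Credit

### 5.1 How does the cost of unbiased training grow with the test budget?

**Theorem 5.1.** *Let $1\le n\le T$ and $1\le B\le T$. The following hold for both truncated and anchored episodes.*

*(a) If $B\ge C\sqrt{TL}$, the reward of Algorithm 1 is $\varepsilon$-unbiased and satisfies $|R|\le\varepsilon^{-CT/B}$. Moreover, $N^*(\varepsilon)\le\varepsilon^{-CT/B}$.*

*(b) If $B\le cT$, then $N^*(\varepsilon)\ge\varepsilon^{-cT/B}$.*

*(c) If $B\le c\min\{T,\sqrt{TL}\}$, there are two policies whose episodes have the same law under every strategy, but whose success rates differ by more than $2\varepsilon$. Hence no reward is $\varepsilon$-unbiased, and $N^*(\varepsilon)=\infty$.*

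Part (a) is proved in Appendix B, and parts (b) and (c) in Appendix C.

Solving for $\varepsilon$ gives the scaling law. Let $\varepsilon^*$ be the infimum of the accuracies attainable with $N$ episodes. If $B\le cT$ and $(B/T)\min\{B,\log N\}\ge C$, then

$$\log(1/\varepsilon^*)=\Theta\Big(\frac BT\min\{B,\log N\}\Big).\tag{3}$$

At fixed accuracy there are three regimes. When $B\ll\sqrt T$, no amount of data suffices. When $\sqrt T\ll B\ll T$, the number of episodes is $\exp(\Theta(T/B))$. When $B$ is a constant fraction of $T$, that number does not grow with $T$. With polynomially many episodes, the shortest usable training length is $\Theta(T/\log T)$.

The law holds for each $n$ separately. A task with many points of different difficulty is thus, up to constants in the exponent, exactly as hard to extrapolate as a task with one point.

### 5.2 Can we learn from a base policy that almost never succeeds?

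Theorem 5.1 evaluates a policy from its own episodes. We now evaluate a whole class from episodes of one base policy $\pi_0$. We also drop the assumption that stalls are memoryless.

Consider a turn-based task. At point $v$ of prompt $x$, the policy draws an entire attempt $y_v\sim\pi(\cdot\mid x,v)$, independently over $v$. An attempt may contain retries, backtracking or an alternative proof. It has length $|y_v|\le\ell$, where $\ell\ge1$, and the judge reports whether it is valid. In this subsection,

$$J_T(\pi)=\mathbb P_\pi\Big(\text{every }y_v\text{ is valid and }\sum_v|y_v|\le T\Big).$$

Let $\Pi$ be a finite class with computable likelihood ratios. Assume *per-point coverage*: $\pi(y\mid x,v)\le\kappa\,\pi_0(y\mid x,v)$ for every $\pi\in\Pi$. A full trajectory can still have likelihood ratio $\kappa^n$.

**Theorem 5.2.** *Let $T$ be a positive integer, $0<\delta<1$, and $\Delta=C(\sqrt{\ell TL}+\ell L)$. Suppose that $b=n$ or $C\sqrt{\kappa nL}\le b\le n$. There is an algorithm that uses*

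$$N=\big\lceil\varepsilon^{-C\kappa n/b}\log(2|\Pi|/\delta)\big\rceil$$

*anchored episodes of $\pi_0$, each attempting at most $b$ points, and returns $\hat\pi\in\Pi$ such that, with probability at least $1-\delta$,*

$$J_{T+\Delta}(\hat\pi)\ge\max_{\pi\in\Pi}J_{T-\Delta}(\pi)-\varepsilon.$$

The proof is in Appendix D. For $b=n$, the number of episodes depends on the horizon only through $\log|\Pi|$. In comparison, outcomes of full rollouts can require $\Omega(2^n)$ episodes already for $\kappa=2$, since they may reveal only whether a hidden binary string was guessed (see also [5]). The guarantee concerns the true success rate, and the best policy in $\Pi$ need not be perfect. Without the budget constraint, the estimation step reduces to lossy population recovery [11, 12].

### 5.3 Does extrapolation survive dependence between segments?

A policy may have good and bad stretches that the judge cannot see. Suppose that each prompt and policy determine a finite Markov chain $(X_\tau)$ and a nonempty set of states $A$. Segment $\tau\ge1$ advances if $X_\tau\in A$ and stalls otherwise.

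Assume that the chain is reversible with respect to a positive distribution $\mu$ and has nonnegative eigenvalues. Every lazy reversible chain qualifies. Let $X_0\sim\mu(\cdot\mid A)$, as if a point had just been reached.

**Theorem 5.3.** *For truncated episodes of this process, run Algorithm 1 with $C\log(T+2)$ in place of $M$. Put $L'=\log(\log(T+2)/\varepsilon)$. If $C\sqrt{TL'}\le B\le T$, the reward is $\varepsilon$-unbiased and $|R|\le\exp(CL'T/B)$.*

The bound involves neither the number of hidden states nor the mixing time. The proof is in Appendix E.

## 6 Discussion

Short rollouts can support an approximately unbiased reward for a task whose length is of order the square of theirs. Most of this range is expensive: with $N$ episodes, the ratio $T/B$ can be at most of order $\log N$. Efficient extrapolation over several orders of magnitude, as envisaged in [1], must therefore use additional structure in the data.

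**Limitations.** Our results concern objectives and sample complexity. They do not show that a gradient method converges, and we have not optimized the constants.

Theorem 5.1 allows shortcuts to the goal but not arbitrary jumps between points. Some restriction is necessary. Take $2d$ pairs of points, where each pair deterministically costs one or two segments, and set $T=3d$. Success is then the majority function of $2d$ bits. The mean reward of an anchored episode is a polynomial of degree at most $B$ in these bits. Approximating majority within $1/3$ requires degree $\Omega(d)$ [17], so $B=\Omega(T)$. Theorem 5.2 accommodates such local shortcuts through the slack $\Delta$.

**Future work.** It remains to find the constants in (3), and to decide whether the factor $\log(T+2)$ in Theorem 5.3 is needed. It would also be useful to measure how far real difficulty distributions are from the worst case.

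## Appendix A. Miniatures at Complex Rates

Throughout the appendices, $s=1-t$. Let $E_i$ be standard exponential variables and $\xi_i$ be Bernoulli$(t)$ variables, all independent. For $\lambda\in\mathbb R^d$, define the polynomial

$$H_\lambda(t)=\mathbb P\Big(\sum_{i=1}^d\xi_i\lambda_iE_i<0\Big).$$

Positive entries will represent time lost at reasoning points, and negative entries will represent spare budget.

**Lemma A.1.** *For every $d$ and $\lambda$, we have $|H_\lambda(1/u)|\le C|u|^4$ on the line $\operatorname{Re}u=3/4$.*

The idea is to rotate the Fourier inversion contour so that every factor has modulus at most one, whatever the sign of $\lambda_i$. We then split the integral by scale to obtain a bound independent of $d$.

*Proof.* Discard zero entries, and order the rest so that $|\lambda_1|\ge\dots\ge|\lambda_d|>0$.

**Step 1: inversion.** Define

$$g(z)=\frac{1+iz(u-1)}{1+izu},\qquad G(y)=\prod_{j=1}^dg(\lambda_jy).$$

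Let $u>1$ be real and $t=1/u$. The sum $X=\sum_j\xi_j\lambda_jE_j$ satisfies $\mathbb Ee^{-iuyX}=G(y)$ and $\mathbb P(X=0)=s^d$. Fourier inversion [18] gives

$$H_\lambda(1/u)=\frac{1-s^d}2+\frac1{2\pi i}\int_0^\infty\frac{G(y)-G(-y)}y\,dy.\tag{4}$$

For $\operatorname{Re}u>0$, the integrand is rational in $y$ and has no real pole. It is bounded near zero and is $O(y^{-2})$ at infinity, locally uniformly in $u$. Both sides of (4) are therefore analytic on this half-plane, and (4) holds throughout it.

Now fix $\operatorname{Re}u=3/4$ and put $\omega=|u|\ge3/4$. Then

$$|s|^2=1-\frac1{2\omega^2},\tag{5}$$

so the first term of (4) has modulus at most one.

**Step 2: one factor.** For real $z$, direct calculation gives

$$|g(z)|^2=1-\frac{z^2}{2|1+izu|^2},\qquad g'(z)=\frac{-i}{(1+izu)^2},\qquad g(z)-g(-z)=\frac{-2iz}{(1+izu)(1-izu)}.$$

We have $\int_{\mathbb R}|1+izu|^{-2}dz=\pi/\operatorname{Re}u$. Together with the AM–GM inequality, this gives

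$$\int_{\mathbb R}|g'(z)|\,dz=\frac{4\pi}3,\qquad\int_0^\infty|g(z)-g(-z)|\frac{dz}z\le\frac{4\pi}3.\tag{6}$$

Call $z$ *large* if $|z|>1/(2\omega)$, and *small* otherwise. For large $z$ we have $|1+izu|\le3\omega|z|$, so

$$|g(z)|\le\beta:=e^{-1/(36\omega^2)}.\tag{7}$$

For small $z$, put $\tilde g(z)=e^{iz}g(z)$ and $D=(1+izu)(1+iz(u-1))$. Since $|u-1|\le\omega$, both factors of $D$ have modulus in $[1/2,3/2]$, and $|D-1|\le\frac52\omega|z|$. Also $\tilde g'/\tilde g=i(1-1/D)$. Hence

$$|\tilde g(z)|\le e^{-z^2/9},\qquad|\tilde g'(z)/\tilde g(z)|\le10\omega|z|.\tag{8}$$

**Step 3: one scale.** For $0\le m\le d$, let $\mathcal I_m$ be the interval of $y>0$ on which exactly $m$ of the numbers $\lambda_jy$ are large. It may be empty. Put

$$a=\sum_{j>m}\lambda_j,\qquad\sigma^2=\sum_{j>m}\lambda_j^2,\qquad Q(y)=\prod_{j\le m}g(\lambda_jy),\qquad S(y)=\prod_{j>m}\tilde g(\lambda_jy).$$

Then $G(y)=e^{-iay}Y(y)$, where $Y=QS$. For a function $f$, define its *variation* and *asymmetry* on this scale as

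$$\int_{\mathcal I_m\cup-\mathcal I_m}|f'(y)|\,dy\qquad\text{and}\qquad\int_{\mathcal I_m}|f(y)-f(-y)|\frac{dy}y.$$

By (7), $|Q|\le\beta^m$ on $\pm\mathcal I_m$. By the product rule, telescoping and (6), the variation and asymmetry of $Q$ are each at most $\frac{4\pi}3m\beta^{m-1}$.

For $|y|\le\sup\mathcal I_m$, all arguments in $S$ are small. So (8) gives

$$|S(y)|\le e^{-\sigma^2y^2/9},\qquad|S'(y)|\le10\omega\sigma^2|y|e^{-\sigma^2y^2/9}.$$

In particular,

$$|S(y)-S(-y)|\le\min\{10\omega\sigma^2y^2,\ 2e^{-\sigma^2y^2/9}\}.$$

Integrating in the variable $\sigma y$ shows that $S$ has variation and asymmetry $O(\omega)$. If $m=d$, then $S=1$ and both vanish.

Since $\beta$ is bounded below by an absolute constant, the supremum of $|Y|$ on $\pm\mathcal I_m$ and the variation and asymmetry of $Y$ are all $O((m+\omega)\beta^m)$. Now write

$$G(y)-G(-y)=e^{-iay}\big(Y(y)-Y(-y)\big)-2i\sin(ay)\,Y(-y).$$

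Integrate over $\mathcal I_m$ against $dy/y$. The first term is bounded by the asymmetry of $Y$. For the second, note that the integral of $\sin(ay)/y$ over any interval is bounded by an absolute constant, whatever $a$ is. Integration by parts then bounds this term by a constant times the supremum plus the variation of $Y$. So $\mathcal I_m$ contributes $O((m+\omega)\beta^m)$ to (4).

**Step 4: summing the scales.** Since $(1-\beta)^{-1}=O(\omega^2)$, we have $\sum_{m\ge0}(m+\omega)\beta^m=O(\omega^4)$. ∎

**Proof of Theorem 4.2.** By averaging, it suffices to treat one prompt. Let $q_v$ be the stall probability at $v$. If $q_v<1$, the number of stalls at $v$ is independent of the first outcome that is not a stall. Condition on that outcome at every point, and call the point *passing*, *winning* or *losing* accordingly. Call a point with $q_v=1$ losing. It suffices to bound the conditional winning probability, which we still denote by $F$.

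For $q_v<1$, put $r_v=q_v/(1-q_v)$. The geometric number of stalls at $v$ is Poisson with random mean $r_vE_v$. A Poisson variable with mean $x$ is less than $j$ with the same probability that a sum of $j$ standard exponentials exceeds $x$.

Suppose that the miniature reaches the goal by answering at point $v$. If instead it passes all its points, set $v=n$. The number of segments used is $|U\cap[v]|$ plus the number of stalls. So it wins exactly when

$$\text{number of stalls}<|U\cap\{v+1,\dots,T+1\}|.$$

The right side is binomial and independent of $U\cap[v]$.

Let $v_1<\dots<v_h$ be the points that are not passing. Let $\lambda^{(j)}$ list $r_v$ for the passing points $v<v_j$, followed by $T+1-v_j$ copies of $-1$. Let $\lambda^{*}$ list $r_v$ for all passing points, followed by $T+1-n$ copies of $-1$. Splitting according to the first $v_j$ that lies in $U$ gives

$$F(t)=\sum_{j:\,v_j\text{ winning}}s^{j-1}\Big(H_{(\lambda^{(j)},\,r_{v_j})}(t)-sH_{\lambda^{(j)}}(t)\Big)+s^hH_{\lambda^*}(t).$$

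The subtraction removes the case $v_j\notin U$. This is a polynomial identity, so it holds for complex $t$. By Lemma A.1 and (5),

$$|F(1/u)|\le\frac{2C|u|^4}{1-|s|}\le8C|u|^6.\qquad∎$$

## Appendix B. The Upper Bound

**Lemma B.1.** *Let $F$ be a polynomial with $|F(1/u)|\le M'|u|^6$ on the line $\operatorname{Re}u=3/4$. With the notation of (2),*

$$\Big|F(1)-\sum_{j=1}^Kc_jF(t_j)\Big|\le2M'e^{-K/(4k)},\qquad W\le22^K.$$

*Proof.* Consider the function

$$\frac{F(1/u)}{u^7(u-1)\Psi(u)}$$

on $\operatorname{Re}u\ge3/4$. It is $O(|u|^{-8})$ at infinity. Its only possible poles are simple and lie at $1,u_1,\dots,u_K$. The residues sum to $\big(F(1)-\sum_jc_jF(t_j)\big)/\Psi(1)$.

On the boundary line we have $|\Psi|=1$ and $|u|\ge|u-1|$. By the residue theorem, the sum of the residues has modulus at most

$$\frac{M'}{2\pi}\int_{\mathbb R}\frac{dy}{1/16+y^2}=2M'.$$

The first claim follows because

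$$|\Psi(1)|=\prod_j\Big(1-\frac1{2u_j-1}\Big)\le e^{-K/(4k)}.$$

For the second claim, the nodes have spacing $k/K$ and are at most $2k$. Thus

$$|\Psi'(u_j)|\ge\frac{(k/K)^{K-1}(j-1)!\,(K-j)!}{(4k)^K}.$$

Summing with the binomial theorem gives

$$\sum_j\frac1{|\Psi'(u_j)|}\le\frac k2\,8^K\frac{K^K}{K!}\le k\cdot22^K.$$

Finally, $|\Psi(1)|\le1$ and $u_j^7(u_j-1)\ge k$. ∎

**Proof of Theorem 5.1(a).** Without Step 2 of the algorithm, the mean reward is $\sum_jc_jF(t_j)$. By Theorem 4.2, Lemma B.1 and the choice of $K$, this is within $\varepsilon/2$ of $J_T(\pi)$. Also $K=O(TL/B)$, so $|R|\le W\le\varepsilon^{-O(T/B)}$.

Given $j$, the size $|U|$ is binomial with mean at most $B/6$. The Chernoff bound gives $\mathbb P(|U|>B)\le2^{-B}$. Step 2 therefore changes the mean by at most $22^K2^{-B}$. This is at most $\varepsilon/2$ when $B\ge C\sqrt{TL}$ and $C$ is large enough.

To choose between two policies, use the reward with accuracy $\varepsilon/4$ and estimate each mean within $\varepsilon/4$. By Hoeffding's inequality, $O(W^2/\varepsilon^2)\le\varepsilon^{-CT/B}$ episodes suffice. ∎

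## Appendix C. The Lower Bound

We first give the moment-matching construction with the parameters we need.

**Lemma C.1.** *Let $m\ge1$ and $K\ge L$ be integers, and suppose that $h:=50K^2/(mL)\le1$. There are probability measures $\mu_+,\mu_-$ on $[0,h]$ with the same first $K$ moments such that*

$$\int(1-\theta)^m\,d(\mu_+-\mu_-)>2\varepsilon.$$

*Proof.* Put

$$a=\frac{2L}m,\qquad\Lambda=\operatorname{arccosh}\frac1{2\varepsilon}\ge\frac L2,\qquad h'=a\coth^2\frac\Lambda{2K}.$$

Since $\coth x\le1+1/x$, we have $h'\le a(1+4K/L)^2\le h$.

Let $x_0,\dots,x_K$ be the extremal points of the degree-$K$ Chebyshev polynomial $\mathcal T_K$, transported to $[a,h']$. Let $l_0,\dots,l_K$ be their Lagrange polynomials. The signs of $l_j(0)$ alternate, as do the extreme values of $\mathcal T_K$. Therefore

$$\sum_j|l_j(0)|=\mathcal T_K\Big(\frac{h'+a}{h'-a}\Big)=\mathcal T_K\Big(\cosh\frac\Lambda K\Big)=\frac1{2\varepsilon}.$$

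The signed measure $\nu=\delta_0-\sum_jl_j(0)\delta_{x_j}$ annihilates all polynomials of degree at most $K$. Its positive and negative parts each have mass $(1+2\varepsilon)/(4\varepsilon)$. Moreover,

$$\int(1-\theta)^m\,d\nu\ge1-\frac{e^{-ma}}{2\varepsilon}=1-\frac\varepsilon2\ge\frac78.$$

Normalizing the two parts gives a gap of at least $7\varepsilon/3$. ∎

**Proof of Theorem 5.1(b) and (c).** Given a parameter $\theta$, define exchangeable profiles as follows.

- If $n\le(T+1)/2$, put $m=T+1-n$. One uniformly chosen point advances with probability $\theta$ and otherwise stalls. All other points always advance. The success rate is $1-(1-\theta)^m$.
- If $n>(T+1)/2$, put $m=n$. Each point is independently blocked with probability $\theta$, and otherwise always advances. The success rate is $(1-\theta)^m$.

In both cases $m\ge T/2$. Any adaptive episode can be simulated from $B$ independent Bernoulli$(\theta)$ coins. In the first case, use one coin per attempt at the hard point. In the second, use one coin per newly visited point.

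Let the two policies draw $\theta$ for each prompt from $\mu_+$ and $\mu_-$ respectively. Their success rates differ by more than $2\varepsilon$. Take $c$ small enough that $B\le m/1200$.

*Case 1: $B^2\le mL/600$.* If $B\ge L$, apply Lemma C.1 with $K=B$. Then $h\le1/12$. If $B<L$, apply it with the larger accuracy $e^{-L_0}$, where $L_0=\max\{B,\log4\}$, and with $K=\lceil L_0\rceil\in[B,2B]$. Then $h\le200B/m\le1/6$.

Either way, the first $B$ moments agree. The coins therefore have the same law under both policies. This proves (c), and also proves (b) in this case.

*Case 2: $B^2>mL/600$.* Take $K=\lfloor mL/(600B)\rfloor$. Then $\max\{2,L\}\le K<B$, and

$$h\le\frac1{12},\qquad\frac{2eBh}K\le\frac e6<\frac12.$$

Expand the probability of each coin sequence in powers of $\theta$. Summed over sequences, the absolute coefficients of $\theta^d$ total $\binom Bd2^d$. The terms with $d\le K$ cancel between $\mu_+$ and $\mu_-$. So the total variation distance between the two laws is at most

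$$\frac12\sum_{d>K}\binom Bd(2h)^d\le\frac12\sum_{d>K}\Big(\frac{2eBh}K\Big)^d\le2^{-K-1}.$$

A successful learner must distinguish this instance from the one with the two policies swapped. Coupling the episodes one at a time shows that the transcripts differ in total variation by at most $N2^{-K-1}$. Success with probability $2/3$ on both instances requires this to be at least $1/3$. Since $K\ge2$,

$$N\ge2^{K+1}/3\ge2^{(K+1)/3}\ge\exp(cTL/B).\qquad∎$$

## Appendix D. Learning from the Base Policy

**Proof of Theorem 5.2.** Let $U\subseteq[n]$ include each point independently with probability $t$. Let $I'\sim\mathrm{Bin}(T,t)$ be independent of $U$, and let $\Gamma_j$ denote a sum of $j$ fresh standard exponentials. Define

$$F_\pi(t)=\mathbb P_\pi\Big(y_v\text{ is valid for all }v\in U,\ \text{ and }\sum_{v\in U}|y_v|E_v<\Gamma_{I'}\Big).\tag{9}$$

*Growth.* Condition on the prompt and on all $n$ attempts. If $h$ attempts are invalid, the conditional probability is $s^hH_\lambda(t)$. Here $\lambda$ lists the lengths of the valid attempts and $T$ copies of $-1$. By Lemma A.1 and (5), Lemma B.1 applies to $F_\pi$ with an absolute constant $M'$.

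*The value at one.* Put $S=\sum_v|y_v|$. Given the attempts, $\sum_v|y_v|E_v-\Gamma_T$ has mean $S-T$. Its coefficients have modulus at most $\ell$, and their squares sum to at most $\ell(S+T)$. By Bernstein's inequality for exponential variables, it deviates from its mean by at least $|S-T|$ with probability at most

$$2\exp\Big(-\frac{c(S-T)^2}{\ell(S+T)}\Big).$$

This is at most $\varepsilon/8$ whenever $|S-T|\ge\Delta$. Hence

$$J_{T-\Delta}(\pi)-\varepsilon/8\le F_\pi(1)\le J_{T+\Delta}(\pi)+\varepsilon/8.\tag{10}$$

*Estimation.* In each episode, select each point independently with probability $\rho=b/(6n)$. If more than $b$ points are selected, abort and record zero. Otherwise draw one attempt from $\pi_0$ at each selected point.

Use (2) with $k=\kappa/\rho$ and $K=\lceil4k\log(16M'/\varepsilon)\rceil$. For each $\pi$ and $j$, keep each sampled attempt $y$ independently with probability

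$$\frac{t_j\,\pi(y\mid x,v)}{\rho\,\pi_0(y\mid x,v)}\le1.$$

Ignoring aborts, each point is now kept independently with probability $t_j$, and a kept attempt has law $\pi(\cdot\mid x,v)$. We can thus generate an indicator $Z_{\pi,j}$ of the event (9) at rate $t_j$. Record $\sum_jc_jZ_{\pi,j}$. This has modulus at most $W\le\varepsilon^{-O(\kappa n/b)}$.

The average of these records differs from $F_\pi(1)$ by three errors.

- The extrapolation error is at most $\varepsilon/8$ by Lemma B.1.
- Aborts never occur when $b=n$. Otherwise they contribute at most $W2^{-b}$, which is at most $\varepsilon/8$ because $b\ge C\sqrt{\kappa nL}$.
- By Hoeffding's inequality and a union bound, the sampling error is at most $\varepsilon/8$ for every $\pi\in\Pi$, with probability at least $1-\delta$.

By (10), every average then lies between $J_{T-\Delta}(\pi)-\varepsilon/2$ and $J_{T+\Delta}(\pi)+\varepsilon/2$. Return a policy with the largest average. ∎

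## Appendix E. Reversible Hidden Dynamics

**Proof of Theorem 5.3.** Define $F$ by (1), so that $F(1)=J_T(\pi)$. We show that

$$|F(t)|\le C\log(T+2)\qquad\text{whenever }|s|<1.\tag{11}$$

By (5), this covers the line $\operatorname{Re}(1/t)=3/4$. The proof in Appendix B then applies with $K=O(TL'/B)$.

Fix a prompt, and let $P$ be the transition matrix. It is self-adjoint on $L^2(\mu)$, with spectrum in $[0,1]$. We may assume that $P$ is invertible, by replacing it with $(1-\eta)P+\eta\,\mathrm{Id}$ and letting $\eta\to0$. Thus $P^{-1}-\mathrm{Id}$ is positive semidefinite. Let $\mathsf A$ be multiplication by $\mathbf 1_A$, and put $\mathsf D=\mathrm{Id}-\mathsf A$. Inner products are linear in the second argument.

*A generating function.* Let $Z_i$ be the number of stalls before the $i$th advance, with $Z_0=0$. Put $m=T+1-n$. Then $F(t)=\mathbb P(Z_I<I')$ for independent $I\sim\mathrm{Bin}(n,t)$ and $I'\sim\mathrm{Bin}(m,t)$.

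On functions supported in $A$, define

$$V(z)=\mathsf A(P^{-1}-z\mathsf D)^{-1}\mathsf A.$$

For small $z$, this equals $\sum_{j\ge0}z^j\mathsf AP(\mathsf DP)^j\mathsf A$, which counts returns to $A$ by their number of stalls. Hence

$$\mathcal G(z):=\mathbb Ez^{Z_I}=\frac{\langle\mathbf 1_A,(s+tV(z))^n\mathbf 1_A\rangle}{\mu(A)}.$$

The probability that $Z_I<j$ is the residue of $\mathcal G(z)z^{-j}/(1-z)$ at zero. Averaging over $j=I'$ gives

$$F(t)=\operatorname*{Res}_{z=0}\ \frac{\mathcal G(z)\,(s+t/z)^m}{1-z}.\tag{12}$$

This is a polynomial identity in $t$.

*A contraction.* Fix a complex $t$ with $|s|<1$, so that $\operatorname{Re}t>0$. For $|\zeta|<1$, put $z=t\zeta/(1-s\zeta)$ and $w=1-z$. Then

$$\frac1{tw}=\frac1{1-s}+\frac1{1-\zeta}-1.$$

Each fraction on the right has real part greater than $1/2$, so $\operatorname{Re}(tw)>0$.

Let $\mathsf M=P^{-1}-\mathrm{Id}+w\mathsf D$. Then $\operatorname{Re}\langle e,t\mathsf Me\rangle\ge\operatorname{Re}(tw)\|\mathsf De\|^2$ for every vector $e$. It follows that $\operatorname{Re}\langle e,t(\mathsf M+\mathsf A)e\rangle>0$ for $e\ne0$. So $\mathsf M+\mathsf A=P^{-1}-z\mathsf D$ is invertible.

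Given $f$ supported in $A$, put $e=(\mathsf M+\mathsf A)^{-1}f$. Then $\mathsf Me$ is supported in $A$, and

$$f=\mathsf Ae+\mathsf Me,\qquad(s+tV(z))f=\mathsf Ae+s\mathsf Me.$$

Consequently

$$\|f\|^2-\|(s+tV(z))f\|^2=2\operatorname{Re}\langle e,t\mathsf Me\rangle+(1-|s|^2)\|\mathsf Me\|^2\ge0.$$

Thus $\gamma(\zeta):=\mathcal G(z(\zeta))$ is analytic on the unit disk and has modulus at most one there.

*The contour bound.* We have $s+t/z=1/\zeta$ and $w=(1-\zeta)/(1-s\zeta)$. Changing variables in (12) gives

$$F(t)=\frac1{2\pi i}\oint_{|\zeta|=m/(m+1)}\gamma(\zeta)\,\zeta^{-m}\Big(\frac1{1-\zeta}-\frac s{1-s\zeta}\Big)d\zeta.$$

On this circle, $|\zeta|^{-m}=(1+1/m)^m<3$. The modulus of each fraction has integral $O(\log(m+2))$, uniformly in $|s|<1$. Since $m\le T$, this proves (11) for one prompt. Averaging over prompts completes the proof. ∎
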